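# Global Convergence of Annealed W-Flow Training in the Kernel Regime, for Large Latent Dimension or Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Flow trains a one-step generator by regressing it onto the Wasserstein gradient flow of the Sinkhorn divergence. Its guarantees concern freely moving particles, whereas a network moves all its samples together, through its tangent kernel. We prove that the network itself converges. The setting is an infinitely wide fully connected generator of any depth in the kernel regime, with a spherical latent variable and Gaussian initialization, trained without added noise or penalties. For ReLU or ELU activations and a latent dimension larger than the data dimension, one annealing schedule for the entropic regularization drives the generated law to any target in the unit ball, almost surely. For ELU activations and finitely supported targets, convergence holds in every latent dimension, for every schedule decreasing to zero, and for the exact Wasserstein loss obtained in the zero-regularization limit. The rates are logarithmic in training time. Under the same conditions, the two-batch W-Flow algorithm on a two-layer network reaches any prescribed accuracy with high probability, given small enough regularization and learning rate and large enough width, batches and training time.

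## 1 Introduction

A one-step generator turns a latent variable into a sample with a single network evaluation. Drifting models [2] and W-Flow [1] train it by prescribing a velocity for each generated sample and asking the network to follow. In W-Flow, this velocity is the direction of steepest Wasserstein descent for the Sinkhorn divergence. Han et al. [1] show that free particles with this velocity approximate the gradient flow on finite time intervals, and the long-time behavior of that flow is studied in [6, 7].

The network, however, does not follow that flow. It takes one gradient step per regression problem, so the velocity is filtered through its tangent kernel. This leaves the main question about the method unanswered:

<p align="center"><i>Does the trained generator itself reach the target distribution?</i></p>

There are two obstacles. First, the kernel suppresses high frequencies, so an oscillating generator can have a tiny gradient and a large error. The usual argument from supervised learning does not help, because the transport plan keeps changing the labels. In fact, the loss can have bad local minima at every finite bandwidth (Appendix A). Second, there are collapsed stationary states, such as the generator that always outputs the target mean. The stable manifold theorem [15] does not exclude them, since training need not converge in parameter space.

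We overcome both obstacles in the kernel regime. If the latent dimension exceeds the data dimension, annealed training of a ReLU or ELU generator converges almost surely to any bounded target. No density, smoothness or realizability is assumed. If the target is a finite dataset, an ELU generator converges in every latent dimension, with bounds that survive the passage to unregularized optimal transport (OT).

The proof uses one idea for each obstacle.

- **Scale separation.** Only a finite amount of energy can be dissipated. When the kernel has polynomially decaying eigenvalues, this forces the frequencies present in the generator to fall far below those that training can already resolve. The kernel then stops hiding the velocity.
- **Volume growth.** Near a collapsed state, training expands volume in function space at a rate that diverges as the regularization vanishes. A Gaussian initialization leaves room for only a bounded rate.

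## 2 Related work

**Sinkhorn gradient flows.** The Sinkhorn divergence [4, 22] drives the generators of [1, 3]. Carlier, Chizat and Laborde [5] prove that its flow is well posed. Hardion and Lacombe [6] prove convergence from a nonsingular Gaussian to a Gaussian. The closest result is that of Feng [7], who bounds the long-time squared Wasserstein error by $O(\varepsilon d)$ for compactly supported laws with an initial density. That proof bounds the average divergence of the velocity by an entropy argument in data space. Generators fold the latent space and do not move samples by a flow in data space, so we apply the same principle in function space. These convergence results all concern the free flow.

**Training dynamics of generators.** Franceschi et al. [9] derive the kernel dynamics of a wide generator and describe its convergence as an open problem. Yang [11] studies loss landscapes and mechanisms of mode collapse. No et al. [10] exclude spurious stationary points for an infinitely wide generator facing a finite discriminator. Convergence is known for special models, such as one-layer generators with realizable targets [12] or linear discriminators [13]. We study convergence in Wasserstein distance to arbitrary bounded targets.

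**Analytic tools.** We use the neural tangent kernel [8] and its spectral asymptotics from Holzmüller and Schölpple [14]. Scale separation rests on the product of the gradient norm and the distance travelled, the quantity in Cerami's compactness condition [16]. The volume estimate combines Liouville's formula with the McMullen–Vitale inequality [17].

## 3 Method

### 3.1 Training dynamics of a wide generator

**Sinkhorn velocity.** Let $\rho$ be the uniform law on the sphere $\mathbb S^m\subset\mathbb R^{m+1}$, the law of a normalized Gaussian vector. A generator $f:\mathbb S^m\to\mathbb R^d$ produces $q=f_\#\rho$. The target $p$ has bounded support, which we rescale to lie in the unit ball. Set

$$
\mathrm{OT}_\varepsilon(q,p)=\min_{\pi\in\Pi(q,p)}\int\tfrac12|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,q\otimes p),
$$

$$
S_\varepsilon(q,p)=\mathrm{OT}_\varepsilon(q,p)-\tfrac12\mathrm{OT}_\varepsilon(q,q)-\tfrac12\mathrm{OT}_\varepsilon(p,p).
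$$

Let $T^\varepsilon_{q,p}(x)$ be the conditional mean of $y$ given $x$ under the optimal plan. The W-Flow velocity is $V^\varepsilon_{q,p}=T^\varepsilon_{q,p}-T^\varepsilon_{q,q}$.

**Parameter updates.** Algorithm 1 of [1] draws two generated batches $\hat q,\hat q'$ of size $N$ and a data batch $\hat p$ of size $M$. Write $x_i=f_\theta(z_i)$ for the first batch and absorb all step sizes into $\gamma$. With exact entropic plans and a plain gradient step, the update is

$$
\theta\leftarrow\theta+\frac\gamma N\sum_{i=1}^N\nabla_\theta f_\theta(z_i)^{\!\top}\big(T^\varepsilon_{\hat q,\hat p}(x_i)-T^\varepsilon_{\hat q,\hat q'}(x_i)\big).\tag{1}
$$

**Infinite width.** Consider a fully connected network with Gaussian weights and biases in the neural tangent parameterization, with all layers trained. By its infinitely wide version we mean the standard kernel dynamics [8, 9]

$$
\dot f_t=Kv_t,\qquad v_t=V^{\varepsilon_t}_{q_t,p}\circ f_t,\qquad q_t=(f_t)_\#\rho.\tag{2}
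$$

Here $K$ is the integral operator of the tangent kernel, and $f_0$ is the Gaussian field of the untrained network. The schedule $\varepsilon_t$ is nonincreasing and may be constant. Replacing $K$ by the identity would give the free flow.

### 3.2 Convergence of the generator

An activation has *order* $\nu$ if it is smooth away from zero and its $\nu$-th derivative is the first to jump there. ReLU and leaky ReLU have order 1. ELU (with parameter 1) and squared ReLU have order 2. Put

$$
s=\nu+\frac{m-1}2,\qquad \beta=\frac{m-d}{m+2d+2}.
$$

**Theorem 3.1 (Informal).** *Consider (2) for a network of any depth whose activation has finite order $\nu\ge1$, and a target in the unit ball. With high probability over the initialization, the following hold for all $t\ge2$.*

*(a) If $m>d$, then $\mathcal W_2^2(q_t,p)\lesssim\varepsilon_{\sqrt t}^{\,\beta}+\varepsilon_t^{-2}(\log t)^{-1/s}$.*

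*(b) If $\nu\ge2$ and $p$ has $n$ atoms, then for every $m\ge1$, $\mathcal W_2^2(q_t,p)\lesssim n^2\big(\varepsilon_{\sqrt t}^{\,m/(m+2)}+(\log t)^{-1/(8s)}\big)$.*

The formal version is Theorem B.2. For constant $\varepsilon$, part (a) bounds the limiting squared error by $O(\varepsilon^\beta)$. A logarithmic schedule that does not depend on $p$ gives exact convergence.

Part (b) contains no negative power of $\varepsilon$. It therefore permits any speed of annealing, and it passes to the loss $\frac12\mathcal W_2^2$ (Corollary B.3). Its constant does not depend on the weights or the separation of the atoms.

### 3.3 Finite networks and mini-batches

The guarantees transfer to the stochastic algorithm (1). Consider the two-layer generator

$$
f_\theta(z)=a_0+h^{-1/2}\sum_{j=1}^h a_j\,\varphi(W_j\cdot z+c_j),
$$

with all parameters initialized as independent standard Gaussians.

**Corollary 3.2.** *Let $p$ be supported in the unit ball. Suppose that $m>d$ and $\varphi$ is ReLU or ELU, or that $p$ has finite support and $\varphi$ is ELU. Fix $\Delta,\delta>0$. For every sufficiently small $\varepsilon>0$ there is $T$ such that, for each fixed $t\ge T$, the iterates of (1) satisfy*

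$$
\liminf_{h,N,M\to\infty,\ \gamma\to0}\ \mathbb P\Big(\mathcal W_2\big((f_{\theta_{\lfloor t/\gamma\rfloor}})_\#\rho,\,p\big)<\Delta\Big)\ge1-\delta.
$$

## 4 Conclusion

A wide generator does not track the Wasserstein gradient flow, but under the conditions of Theorem 3.1 it still reaches the target as the regularization is annealed. Polynomial spectral decay lets training resolve the velocity, and random initialization prevents lasting collapse. Polynomial rates, smooth activations and feature learning are the natural next questions.

# Appendix

## A Additional discussions

**Some initializations fail.** Let $f$ be constant and equal to the mean of $p$. Both barycentric projections return that mean, so $v=0$ and (2) never moves. The velocity needs to vanish only on the support of $q$ for training to stop.

**The landscape is not benign.** Adding frequencies does not remove bad local minima, even for a target covered by Theorem 3.1(b).

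**Proposition A.1.** *Let $m=d=1$ and $p=\frac12(\delta_{-1}+\delta_1)$. For every $k\ge1$, the function $f^*(z)=\frac4\pi\sin kz$ locally minimizes $\mathcal W_2^2(f_\#\rho,p)$ among trigonometric polynomials of degree at most $k$. Its loss is $1-8/\pi^2$.*

*Proof.* We have $\frac12\mathcal W_2^2\ge F(f):=\frac12\int(|f|-1)^2d\rho$, with equality at $f^*$, where $2F=1-8/\pi^2$. The gradient $f^*-\operatorname{sign}f^*$ contains only the frequencies $3k,5k,\dots$, so $f^*$ is critical.

The zeros of $f^*$ are simple, so $F$ is smooth nearby. Write a perturbation as $\xi=\xi_0+a\cos kz+b\sin kz$ with $\deg\xi_0<k$. The discrete Parseval identity gives

$$
F''(f^*)[\xi,\xi]=\int\xi^2d\rho-\frac1{4k}\sum_{j=0}^{2k-1}\xi(\pi j/k)^2=\frac12\int\xi_0^2\,d\rho+\frac{b^2}2.
$$

This form is positive definite transversally to the circle of translates of $f^*$, along which $F$ is constant. ∎

## B Proofs

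### B.1 Complete statement of Theorem 3.1

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho;\mathbb R^d)$, and $|\cdot|$ for Euclidean and Frobenius norms. The variance of a vector or matrix is the sum of the variances of its entries. Let $(e_k)$ be an orthonormal basis of real spherical harmonics, with degrees $\ell_k$. Set $\|f\|_{H^a}^2=\sum_k(1+\ell_k)^{2a}|f_k|^2$.

**Assumption B.1.** Let $\nu\ge1$ be an integer and $s=\nu+(m-1)/2$. We assume that $Ke_k=\lambda_ke_k$ and $f_0=\sum_k\sigma_kG_ke_k$, with independent $G_k\sim\mathcal N(0,I_d)$. The coefficients depend only on the degree and satisfy

$$
\lambda_k\asymp(1+\ell_k)^{-2s},\qquad\sigma_k^2\asymp(1+\ell_k)^{-2s-2}.
$$

The target lies in the closed unit ball. The schedule $\varepsilon:[0,\infty)\to(0,\frac14]$ is $C^1$ and nonincreasing.

Appendix B.5 verifies the spectral conditions for networks.

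**Theorem B.2.** *Under Assumption B.1, equation (2) almost surely has a unique global solution in $C(\mathbb S^m;\mathbb R^d)$. For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta,m,d,(\lambda_k),(\sigma_k)$, with the following property. For each target and schedule, with probability at least $1-\delta$, for all $t\ge2$:*

*(a) if $m>d$, then with $\beta=(m-d)/(m+2d+2)$,*

$$
\mathcal W_2^2(q_t,p)\le C_\delta\big(\varepsilon_{\sqrt t}^{\,\beta}+\varepsilon_t^{-2}(\log t)^{-1/s}\big);
$$

*(b) if $\nu\ge2$ and $p$ is supported on $n$ points, then*

$$
\mathcal W_2^2(q_t,p)\le C_\delta\, n^2\big(\varepsilon_{\sqrt t}^{\,m/(m+2)}+(\log t)^{-1/(8s)}\big).
$$

**Corollary B.3 (Exact convergence).** *Under Assumption B.1, $\mathcal W_2(q_t,p)\to0$ almost surely in each of the following cases.*

*(i) $m>d$ and $\varepsilon_t=\frac14(\log(e+t))^{-1/(s(\beta+2))}$.*

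*(ii) $\nu\ge2$, $p$ has finite support, and $\varepsilon_t\to0$.*

*(iii) $\nu\ge2$, $p$ has finite support, and $(f_t)$ is any subsequential limit in law, as $\varepsilon\to0$, of the solutions with constant $\varepsilon$.*

*The limits in (iii) exist for locally uniform convergence. They solve the training equation for $\frac12\mathcal W_2^2$, namely $\dot f_t=K(g_t-f_t)$ for almost every $t$. Here $g_t(z)=\mathbb E[Y\mid Z=z]$ for a coupling of $Z\sim\rho$ and $Y\sim p$ that minimizes $\mathbb E|f_t(Z)-Y|^2$.*

### B.2 Estimates for a fixed generator

Fix a continuous $f$ and $\varepsilon\in(0,\frac14]$, and put $q=f_\#\rho$ and $v=V^\varepsilon_{q,p}\circ f$. Constants in this subsection do not depend on $f$, $p$ or $\varepsilon$.

Pulling back the dual potentials identifies $\mathrm{OT}_\varepsilon(q,p)$ with the entropic problem between $\rho$ and $p$ for the cost $\frac12|f(z)-y|^2$. Let $(Z,Y)$ follow its optimal plan. Define $(Z,Z')$ in the same way for self-transport, and set $X=f(Z)$ and $X'=f(Z')$. For some potential $\psi$, the law of $Y$ given $Z=z$ is

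$$
\pi_z(dy)\propto e^{(f(z)\cdot y-\psi(y))/\varepsilon}\,p(dy).\tag{3}
$$

Let $g(z)=T^\varepsilon_{q,p}(f(z))$ be its mean and $w(z)\le1$ its variance. The Jacobian of a barycentric projection is the conditional covariance divided by $\varepsilon$. Hence $T^\varepsilon_{q,p}$ is $\varepsilon^{-1}$-Lipschitz, and

$$
\|\nabla T^\varepsilon_{q,p}(f(z))\|_{\rm op}\le\frac{w(z)}\varepsilon,\qquad
\mathcal W_2^2(q,p)\le\mathbb E|X-Y|^2=\|g-f\|^2+\int w\,d\rho.\tag{4}
$$

Scale separation will control $\|g-f\|$. The term $\int w\,d\rho$ measures collapse, and we control it through

$$
\mathcal R=\inf_{\Gamma}\ \mathbb E\operatorname{Var}\big(ZY^\top-\Gamma(Y)\,\big|\,Z\big),
$$

where $\Gamma$ ranges over square-integrable matrix-valued functions.

We use two known facts.

**Stability** ([5, Corollary 2.4]; [1, Lemma B.6]). For points and measures in a fixed ball, $T^\varepsilon_{q,p}(x)$ is Lipschitz in $(x,q,p)$, with $\mathcal W_2$ as the metric on measures. By rescaling, it is also locally Lipschitz in $\varepsilon>0$. Thus $f\mapsto v$ is Lipschitz in the supremum norm on bounded sets.

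**Smoothness.** The linearized Schrödinger system is invertible modulo constants [18]. By the implicit function theorem, the entropic value is a smooth function of a continuous cost on a compact product space. Along a curve of costs $c_\tau$, its derivative is $\int\dot c\,d\pi$. Moreover $\dot\pi=-\varepsilon^{-1}(\dot c-a\oplus b)\pi$ for some functions $a,b$, and $\dot\pi$ has zero marginals. The second derivative is therefore

$$
\int\ddot c\,d\pi-\frac1\varepsilon\inf_{a,b}\int(\dot c-a\oplus b)^2d\pi.\tag{5}
$$

In particular, $\mathcal E(f)=S_\varepsilon(f_\#\rho,p)$ is smooth, with $\mathcal E'(f)[\xi]=-\langle v,\xi\rangle$.

**Lemma B.4.**

*(i) $\mathbb E\,e^{|X-X'|^2/(4\varepsilon)}\le2^{d/2}$. Consequently $\|v-(g-f)\|^2\le\mathbb E|X-X'|^2\le2\varepsilon d$.*

*(ii) For every $L\ge3$ there is $\Psi:\mathbb R^d\to\mathbb R^d$ with*

$$
\|\Psi\|_\infty+\operatorname{Lip}\Psi\le C(\varepsilon^{-1}+\log L),\qquad\|v-(\Psi\circ f-f)\|\le C/L.
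$$

*(iii) $\mathrm{OT}_\varepsilon(q,q)\le C\varepsilon\log\frac1\varepsilon+\frac\varepsilon2\int|x|^2dq$, and the same holds for $p$. Moreover,*

$$
\tfrac14\mathcal W_2^2(q,p)-C\varepsilon\log\tfrac1\varepsilon\le S_\varepsilon(q,p)\le\mathcal W_2^2(q,p)+C\varepsilon\log\tfrac1\varepsilon.
$$

*(iv) $\mathcal R$ is continuous in $f$ for the supremum norm. With $(\mathbf e_j)$ the standard basis of $\mathbb R^d$, there is $c_0>0$ such that for every $J\ge1$,*

$$
-\sum_{\ell_k\le J}\sum_{j=1}^d\lambda_k\,\mathcal E''(f)[e_k\mathbf e_j,e_k\mathbf e_j]\ge c_0\frac{\mathcal R}\varepsilon-C.
$$

Feng [7] proves sharper forms of the second-moment bound in (i) and the lower bound in (iii).

*Proof.* (i) The self-plan has the form $\mathsf k(x-x')\alpha(dx)\alpha(dx')$, where $\mathsf k(x)=e^{-|x|^2/(2\varepsilon)}$. Since $\mathsf k$ is positive definite, Cauchy–Schwarz gives $\iint\mathsf k(x-x'-y)\,d\alpha\,d\alpha\le1$ for every $y$. Average over $y\sim\mathcal N(0,\varepsilon I)$ and use $\mathbb E\,\mathsf k(x-y)=2^{-d/2}e^{-|x|^2/(4\varepsilon)}$. The second claim follows from Jensen's inequality.

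(ii) Put $\Lambda=5\log L$ and $U(x)=T^\varepsilon_{q,q}(x)-x$, and let

$$
A=\big\{x:\mathbb E[e^{|X'-x|^2/(4\varepsilon)}\mid X=x]\le e^\Lambda\big\}.
$$

By (i), $q(A^c)\le Ce^{-\Lambda}$. By Jensen's inequality, $|U|\le2\sqrt{\varepsilon\Lambda}$ on $A$.

Let $x\in A$ and $|y|\le\sqrt{\varepsilon/\Lambda}$. The conditional law at $x+y$ is the law at $x$ tilted by $e^{y\cdot(x'-x)/\varepsilon}$. The normalizing constant is at least $e^{y\cdot U(x)/\varepsilon}\ge e^{-2}$, and the tilt is at most $e^{2+|x'-x|^2/(8\varepsilon)}$. Under the tilted law, $e^{|x'-x|^2/(8\varepsilon)}$ thus has mean at most $e^{\Lambda+4}$. Its covariance has trace at most $8\varepsilon(\Lambda+4)$, so $\|\nabla U(x+y)\|_{\rm op}\le40\Lambda$.

For points of $A$ more than $\sqrt{\varepsilon/\Lambda}$ apart, use the bound on $|U|$ instead. It follows that $U$ is $40\Lambda$-Lipschitz on $A$. Kirszbraun's theorem and projection onto a ball extend it to a map $\tilde U$ with the same two bounds. By Hölder's inequality and (i),

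$$
\|U-\tilde U\|_{L^2(q)}\le C\sqrt\Lambda\,q(A^c)^{1/4}\le C/L.
$$

Take $\Psi=T^\varepsilon_{q,p}-\tilde U$.

(iii) We use block approximation [19], with cubes $Q$ of side $\sqrt\varepsilon$. Couple $q$ with itself by resampling within each cube. The cost is at most $\varepsilon d/2$. With $\phi_Q=\frac12\inf_Q|x|^2$, the relative entropy is

$$
\sum_Qq(Q)\log\frac1{q(Q)}\le\log\sum_Qe^{-\phi_Q}+\sum_Qq(Q)\phi_Q\le C\log\frac1\varepsilon+\frac12\int|x|^2dq.
$$

This proves the first claim. The lower bound on $S_\varepsilon$ follows from $\mathrm{OT}_\varepsilon(q,p)\ge\frac12\mathcal W_2^2$ and $\int|x|^2dq\le2\mathcal W_2^2+2$.

For the upper bound, take an unregularized optimal coupling and resample its second coordinate within its cube. The cost is at most $\mathcal W_2^2+\varepsilon d$. The relative entropy is at most the logarithm of the number of cubes that meet the unit ball. Finally, $S_\varepsilon\le\mathrm{OT}_\varepsilon(q,p)$.

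(iv) By (5), the cross term has second derivative $\|\xi\|^2-\mathcal Q(\xi)/\varepsilon$ in the direction $\xi$, where

$$
\mathcal Q(\xi)=\inf_b\mathbb E\operatorname{Var}\big(\xi(Z)\cdot Y-b(Y)\mid Z\big)\ge0.
$$

Since $\mathcal R=\sum_{i,j}\mathcal Q(z_i\mathbf e_j)$, continuity follows. Taking $a=b=0$ in (5) bounds the second derivative of $-\frac12\mathrm{OT}_\varepsilon(q,q)$ from above by

$$
\frac1{2\varepsilon}\,\mathbb E\big[\big((X-X')\cdot(\xi(Z)-\xi(Z'))\big)^2\big].
$$

Sum over $\xi=\sqrt{\lambda_k}\,e_k\mathbf e_j$. The addition formula gives $\sum_k\lambda_ke_k(z)^2=\sum_k\lambda_k<\infty$. By (i), the terms other than $\mathcal Q$ therefore total at most $3d\sum_k\lambda_k$. Among the $\mathcal Q$ terms, keep only those from the degree-one harmonics $\sqrt{m+1}\,z_i$. ∎

**Lemma B.5 (Small $\mathcal R$ excludes collapse).**

*(a) If $m>d$, then $\int w\,d\rho\le C(1+\|f\|^2+\mathcal R/\varepsilon)\,\varepsilon^\beta$.*

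*(b) If $p$ is supported on $n$ points, there is a set $E\subset\mathbb R^{m+1}$ of at most $n^2$ points such that, for every $r>0$,*

$$
\int_{\{\operatorname{dist}(z,E)>r\}}w\,d\rho\le\mathcal R/r^2.
$$

*Proof.* We use that any ball of radius $r$ has $\rho$-mass at most $Cr^m$.

(a) Put $\eta=\varepsilon^\beta$ and partition $\mathbb R^d$ into cubes of diameter $\sqrt{\varepsilon\eta}$. Group the latent points according to the cube containing $f(z)+g(z)$. (This is Minty's parameterization of a monotone graph.) For $z,\tilde z$ in one group, (3) gives

$$
\mathrm{KL}(\pi_z\|\pi_{\tilde z})+\mathrm{KL}(\pi_{\tilde z}\|\pi_z)=\frac{(f(z)-f(\tilde z))\cdot(g(z)-g(\tilde z))}\varepsilon\le\frac\eta4,
$$

because $4a\cdot b\le|a+b|^2$. The scalar inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ then yields $\int(\sqrt{d\pi_z}-\sqrt{d\pi_{\tilde z}})^2\le\eta/16$.

Let $\mu=\pi_z\wedge\pi_{\tilde z}$ and $D(z,\tilde z)=\min_c\int|y-c|^2d\mu\le1$. The minimum is attained in the unit ball. Since $\pi_z\le2\mu+2(\sqrt{\pi_z}-\sqrt{\pi_{\tilde z}})^2$ as densities,

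$$
w(z)\le2D(z,\tilde z)+\eta/2.\tag{6}
$$

For any $\Gamma$, restrict both variances below to $\mu$ and use $|a|^2+|b|^2\ge\frac12|a-b|^2$. The function $\Gamma$ cancels, leaving

$$
\operatorname{Var}_{\pi_z}(zY^\top-\Gamma(Y))+\operatorname{Var}_{\pi_{\tilde z}}(\tilde zY^\top-\Gamma(Y))\ge\tfrac12|z-\tilde z|^2D(z,\tilde z).
$$

Obtain $\tilde Z$ by resampling $Z$ within its group. Averaging gives $\mathbb E[|Z-\tilde Z|^2D]\le4\mathcal R$, and so

$$
\mathbb E\,D\le4\mathcal R/r^2+\mathbb P(|Z-\tilde Z|\le r).
$$

Each group contributes at most $Cr^m$ to the last probability. The set $\{|f+g|>\eta^{-1/2}\}$ has mass at most $\eta\|f+g\|^2$, and its complement meets at most $C(\varepsilon\eta^2)^{-d/2}$ groups. Choose $r^2=\varepsilon/\eta$. The definition of $\beta$ gives $r^m(\varepsilon\eta^2)^{-d/2}=\eta$. Now (6) proves the claim.

(b) Let $y_1,\dots,y_n$ be the atoms and $\pi_i(z)=\pi_z(\{y_i\})$. For any function $\phi$, $\operatorname{Var}_{\pi_z}\phi=\sum_{i<j}\pi_i\pi_j|\phi(y_i)-\phi(y_j)|^2$. Minimizing each pair separately gives

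$$
\mathcal R\ge\sum_{i<j}|y_i-y_j|^2\min_c\int\pi_i\pi_j\,|z-c|^2d\rho.
$$

Let $E$ consist of the minimizers, and use $w=\sum_{i<j}\pi_i\pi_j|y_i-y_j|^2$. ∎

### B.3 Energy and volume along training

The coefficient decay in Assumption B.1 makes $f_0$ almost surely $C^1$, since $s+1>m/2+1$ [20]. The operator $K$ maps $L^2$ boundedly into $H^{2s}\subset C^1$. Also $\|v\|_\infty\le1+\|f\|_\infty$. Together with stability, this gives global existence and uniqueness for (2).

Choose $B$ so that $\Omega=\{\|f_0\|_{C^1}\le B\}$ has probability at least $1-\delta/2$. From now on, constants may also depend on $\delta$. Write

$$
u_t=f_t-f_0,\qquad\mathcal D_t=\langle v_t,Kv_t\rangle,
$$

and let $\mathcal R_t$ be the value of $\mathcal R$ at time $t$.

**Lemma B.6.** *On $\Omega$, we have $\|f_t\|+\|v_t\|\le C$ for all $t$, and $\int_0^\infty\mathcal D_t\,dt\le C$. For $t'\le t$,*

$$
\mathcal W_2^2(q_t,p)\le4\,\mathcal W_2^2(q_{t'},p)+C\varepsilon_{t'}\log(1/\varepsilon_{t'}).\tag{7}
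$$

*Proof.* The derivative $\partial_\varepsilon\mathrm{OT}_\varepsilon$ is the relative entropy of the optimal plan, so it lies in $[0,\mathrm{OT}_\varepsilon/\varepsilon]$. Lemma B.4(iii) gives

$$
\frac d{dt}S_{\varepsilon_t}(q_t,p)\le-\mathcal D_t+C|\dot\varepsilon_t|\big(\log(1/\varepsilon_t)+\|f_t\|^2\big).
$$

The same lemma gives $\|f_t\|^2\le8S_{\varepsilon_t}(q_t,p)+C$. Moreover $\int_{t'}^\infty|\dot\varepsilon|\log(1/\varepsilon)\,dt\le C\varepsilon_{t'}\log(1/\varepsilon_{t'})$. Grönwall's inequality now bounds $\|f_t\|$, and Jensen's inequality gives $\|v_t\|\le1+\|f_t\|$. Integrating the display and applying Lemma B.4(iii) proves the other claims. ∎

For a compact $\Theta\subset\mathbb R^D$, let $\operatorname{gw}(\Theta)=\mathbb E\sup_{\theta\in\Theta}\theta\cdot G$ be its Gaussian width. Let $\chi$ be the standard Gaussian density. The McMullen–Vitale inequality [17] states that

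$$
\operatorname{Wi}(\Theta):=\int\sup_{\theta\in\Theta}\chi(x-\theta)\,dx=\mathbb E\exp\sup_{\theta\in\Theta}\big(\theta\cdot G-\tfrac12|\theta|^2\big)\le e^{\operatorname{gw}(\Theta)}.\tag{8}
$$

We also use Dudley's chaining bound [21, 23], stopped at a scale $a_0>0$. If $\Theta$ lies in a ball of radius $\varrho$ and has covering numbers $\mathcal N(a)$, then

$$
\operatorname{gw}(\Theta)\le Ca_0\sqrt D+C\int_{a_0}^{\max(a_0,\varrho)}\sqrt{\log\mathcal N(a)}\,da.\tag{9}
$$

**Lemma B.7 (Volume growth).** *There is a constant $t_0$ with the following property. Let $t\ge t_0$. Suppose either that $\nu\ge2$, or that $\nu=1$, $m>d$ and $\varepsilon_t\ge1/\log t$. Then*

$$
\mathbb E\Big[\mathbf 1_\Omega\exp\Big(c_0\int_0^t\frac{\mathcal R_\tau}{\varepsilon_\tau}\,d\tau\Big)\Big]\le e^{Ct}.
$$

*Proof.* **Reduction to finite dimension.** Let $\Pi_J$ project onto degrees at most $J$, and solve $\dot f=\Pi_JKv$ from $\Pi_Jf_0$. The proof of Lemma B.6 uses only a bound on $\|f_0\|$, so it applies to these solutions uniformly in $J$.

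By the Itô–Nisio theorem, $\Pi_Jf_0\to f_0$ uniformly, almost surely. Also $\Pi_JK\to K$ in operator norm from $L^2$ to $C(\mathbb S^m)$. By Grönwall's inequality, the truncated solutions converge to the solution of (2), uniformly on $[0,t]\times\mathbb S^m$. Since $\mathcal R$ is continuous, Fatou's lemma reduces the claim to the truncated system, with constants independent of $J$.

**Change of variables.** Use the coordinates $x_k=f_k/\sigma_k$, in which the initial law is standard Gaussian. Let $\Phi$ be the time-$t$ flow map. It is injective and $C^1$. Liouville's formula and Lemma B.4(iv) give

$$
\log\det\nabla\Phi\ge c_0\int_0^t\frac{\mathcal R_\tau}{\varepsilon_\tau}\,d\tau-Ct.
$$

With $\kappa_k=\lambda_k/\sigma_k\asymp(1+\ell_k)^{1-s}$, the displacement is

$$
\Phi(x)-x=\Big(\kappa_k\int_0^tv_{\tau,k}\,d\tau\Big)_k.
$$

Suppose that on $\Omega$ it lies in a deterministic compact set $\Theta$. Then

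$$
\mathbb E[\mathbf 1_\Omega\det\nabla\Phi]\le\int\sup_{\theta\in\Theta}\chi(\Phi(x)-\theta)\det\nabla\Phi(x)\,dx\le\operatorname{Wi}(\Theta).
$$

It remains to find such a set with $\operatorname{Wi}(\Theta)\le e^{Ct}$.

**The case $\nu\ge2$.** Here $2s-2>m$, so $\sum_k\kappa_k^2<\infty$. Take $\Theta=\{(\kappa_k\xi_k)_k:\|\xi\|\le Ct\}$. Its width is at most $Ct(d\sum_k\kappa_k^2)^{1/2}$, and (8) applies.

**The case $\nu=1$.** Now $2s=m+1$ and $\kappa_k\asymp(1+\ell_k)^{(1-m)/2}$. The preceding sum diverges, so we must use the structure of the velocity. Set

$$
R=t^{1/(m+1)},\qquad L_0=(t/\log t)^{1/m}.
$$

We take $\Theta=\Theta_{\rm low}\times\Theta_{\rm high}$, splitting at degree $L_0$. The functional $\operatorname{Wi}$ is multiplicative over products. There are at most $CL_0^m$ low coordinates, each displaced by at most $Ct$. A cube therefore gives $\operatorname{Wi}(\Theta_{\rm low})\le(1+Ct)^{CL_0^m}\le e^{C't}$.

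Let $\mathcal S$ be the set of all vectors $(\kappa_kv_{\tau,k})_{L_0<\ell_k\le J}$ that can occur on $\Omega$ at times $\tau\le t$. We may take $\Theta_{\rm high}=t\,\overline{\operatorname{conv}}\,\mathcal S$. By (8), it suffices to show that $\operatorname{gw}(\mathcal S)\le C$.

Consider a block of degrees $L<\ell\le2L$, where $L=2^iL_0$. Its dimension is at most $CL^m$. For the rest of this proof, $\lesssim$ hides constants and fixed powers of $\log L$. Note that $1/\varepsilon_\tau\le\log t\le C\log L$. By Lemmas B.4(ii) and B.6, each $v_\tau$ lies within $C/L$ of a function $\Psi\circ f-f$ with

$$
f=\bar f+u,\quad\|\bar f\|_{H^1}+\|u\|\le C,\quad\|u\|_{H^{m+1}}\le CR^{m+1},\quad\|\Psi\|_\infty+\operatorname{Lip}\Psi\lesssim1.
$$

Here $\bar f=\Pi_Jf_0$ and $u=\Pi_JK\int_0^\tau v$. Interpolation gives $\|u\|_{H^1}\le CR$, and hence $\|\Psi\circ f-f\|_{H^1}\lesssim R$. The projections of these functions onto the block thus lie in a ball of radius $\varrho\lesssim R/L$. For large $t_0$, we have $\varrho\le1$.

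Next we cover this class in $L^2$ at a scale $a\le1$, using the classical entropy bounds [21, 23].

- A ball of radius $A$ in $H^j(\mathbb S^m)$ has entropy $O((A/a)^{m/j})$. This handles $\bar f$ and $u$.
- Since $\|f\|\le C$, it suffices to approximate $\Psi$ uniformly on a ball of radius $\lesssim1/a$. For Lipschitz maps, this costs entropy $\lesssim a^{-2d}$.

As $m>d$, we obtain

$$
\log\mathcal N(a)\lesssim R^ma^{-m/(m+1)}+a^{-m}+a^{-2d}\lesssim R^ma^{-m/(m+1)}+a^{1-2m}.
$$

Apply (9) with $a_0=L^{-m/(2m-1)}$, recalling that $m\ge2$. Since $a_0\ge1/L$, its first term also absorbs the approximation error $C/L$. Multiplication by $(\kappa_k)$ has norm at most $CL^{(1-m)/2}$ on the block. The block's contribution to $\operatorname{gw}(\mathcal S)$ is therefore

$$
\lesssim L^{\frac{1-m}2}\Big[a_0L^{\frac m2}+a_0^{\frac32-m}+R^{\frac m2}(R/L)^{\frac{m+2}{2m+2}}\Big]
=2L^{-\frac1{4m-2}}+L^{\frac{1-m}2}R^{\frac m2}(R/L)^{\frac{m+2}{2m+2}}.
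$$

Both terms are negative powers of $L$. At $L=t^{1/m}=R^{(m+1)/m}$, the second equals $R^{-1/(2m(m+1))}$. Since $L_0$ differs from $t^{1/m}$ only by a power of $\log t$, the sum over all blocks is bounded. ∎

### B.4 Proofs of Theorem B.2 and Corollary B.3

*Proof of Theorem B.2.* Apply Markov's inequality to Lemma B.7 and sum over dyadic times. This gives an event inside $\Omega$, of probability at least $1-\delta$, on which

$$
\int_0^{2^j}\frac{\mathcal R_\tau}{\varepsilon_\tau}\,d\tau\le C2^j\tag{10}
$$

for every $j$ such that the lemma applies at time $2^j$. We work on this event.

Since $\mathcal W_2(q_t,p)\le C$, we may assume that $t$ is large. In case (a), we may also assume that $\varepsilon_t^{-2}(\log t)^{-1/s}\le1$. Then (10) holds at every dyadic time in $[\sqrt t,t]$.

**Choice of a time.** Let $I_0=[0,2]$ and $I_j=[2^j,2^{j+1}]$ for $j\ge1$. Define

$$
D_j=\int_{I_j}\mathcal D_\tau\,d\tau,\qquad\alpha_j=\sum_{i\le j}2^{(i-j)/2}D_i^{1/2}.
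$$

Since $\|\dot u_\tau\|_{H^s}^2\le C\mathcal D_\tau$, Cauchy–Schwarz on each interval gives $\|u_\tau\|_{H^s}\le C2^{j/2}\alpha_j$ for $\tau\in I_j$. Young's convolution inequality and Lemma B.6 give $\sum_j\alpha_j^2\le C$.

The number of intervals $I_j$ inside $[\sqrt t,t]$ is of order $\log t$. One of them therefore has $D_j\le\alpha_j^2\le C/\log t$. By (10) and Markov's inequality, it contains a time $t_*$ with

$$
\mathcal D_{t_*}\le\frac C{t_*\log t},\qquad\|u_{t_*}\|_{H^s}^2\le\frac{Ct_*}{\log t},\qquad\mathcal R_{t_*}\le C\varepsilon_{t_*}.\tag{11}
$$

By (7), it suffices to bound the error at $t_*$. We drop the time index and note that $\varepsilon_t\le\varepsilon\le\varepsilon_{\sqrt t}$.

**Scale separation.** Put $b=t_*^{-1/(2s)}$ and $\omega=(\log t)^{-1/(2s)}$, so that $b\le\omega\le1$. Interpolating between $\|u\|\le C$ and (11) gives

$$
b^a\|u\|_{H^a}\le C\omega^a\qquad(0\le a\le s).\tag{12}
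$$

Thus the generator varies little at the latent scale $b$.

Let $P$ be the heat semigroup on the sphere at time $b^2$. Its squared eigenvalues $e^{-2b^2\ell_k(\ell_k+m-1)}$ are at most $Cb^{-2s}\lambda_k$. Hence

$$
\|Pv\|^2\le Cb^{-2s}\mathcal D\le C\omega^{2s}\le C\omega^2.
$$

Thus the velocity has small averages at that same scale.

Let $Z_b$ be obtained by running the heat kernel from $Z\sim\rho$. Define $\operatorname{osc}(\phi)^2=\mathbb E|\phi(Z_b)-\phi(Z)|^2$. Jensen's inequality and the spectral expansion give

$$
\|\phi-P\phi\|\le\operatorname{osc}(\phi)\le Cb\|\phi\|_{H^1}.
$$

In particular, $\operatorname{osc}(f)\le C\omega$ by (12). Lemma B.4(i) now yields

$$
\|g-f\|\le\|Pv\|+\sqrt{2\varepsilon d}+\operatorname{osc}(f)+\operatorname{osc}(g)\le C(\omega+\sqrt\varepsilon)+\operatorname{osc}(g).\tag{13}
$$

**Part (a).** Since $T^\varepsilon_{q,p}$ is $\varepsilon^{-1}$-Lipschitz, $\operatorname{osc}(g)\le C\omega/\varepsilon$. Lemma B.5(a) and (11) give $\int w\,d\rho\le C\varepsilon^\beta$. By (4) and (13),

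$$
\mathcal W_2^2(q_{t_*},p)\le C(\varepsilon^\beta+\omega^2/\varepsilon^2).
$$

Together with (7), this proves (a).

**Part (b).** Take $E$ from Lemma B.5(b), and let $\mathcal G_r=\{z:\operatorname{dist}(z,E)>r\}$. By (11),

$$
\rho(\mathcal G_r^c)\le Cn^2r^m,\qquad\int_{\mathcal G_r}\frac w\varepsilon\,d\rho\le\frac C{r^2}.\tag{14}
$$

The choice $r=\varepsilon^{1/(m+2)}$ gives $\int w\,d\rho\le Cn^2\varepsilon^{m/(m+2)}$. It remains to bound $\operatorname{osc}(g)$ uniformly in $\varepsilon$.

By isotropy, $Z_b=\zeta(\tau)$, where $\zeta$ is a unit-speed geodesic from $Z$ in a uniform direction and $\tau\in[0,\pi]$ is independent of $\zeta$. Each point $\zeta(a)$ has law $\rho$. Since $\mathbb E\cos\tau=e^{-mb^2}$, we have $\mathbb E\tau\le Cb$. Define

$$
A_1=\int_0^\tau\frac{(w\mathbf 1_{\mathcal G_r})(\zeta(a))}\varepsilon\,da,\qquad A_2=\sup_{0\le a\le\tau}|(f\circ\zeta)'(a)|.
$$

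By (14), $\mathbb EA_1\le Cb/r^2$. Because $\nu\ge2$, we have $s\ge2$ and $u\in H^{2s}\subset C^2$. Therefore

$$
A_2\le\|\nabla f_0\|_\infty+|\nabla u(Z)|+\int_0^\tau|\nabla^2u(\zeta(a))|\,da,
$$

and (12) gives $\mathbb EA_2\le C(1+\|u\|_{H^1}+b\|u\|_{H^2})\le C\omega/b$.

If $Z\in\mathcal G_{2r}$ and $\tau\le r$, the path stays in $\mathcal G_r$. In that case (4) gives $|g(Z_b)-g(Z)|\le A_1A_2$. This difference is always at most 2, so

$$
\operatorname{osc}(g)^2\le4\rho(\mathcal G_{2r}^c)+4\,\mathbb P(\tau>r)+2^{3/2}\,\mathbb E\sqrt{A_1A_2}\le C\Big(n^2r^m+\frac{\sqrt\omega}r\Big).
$$

The last step uses Markov's inequality and Cauchy–Schwarz. Taking $r=\omega^{1/4}$ gives $\operatorname{osc}(g)^2\le Cn^2\omega^{1/4}$. Now (4), (13) and (7) prove (b). ∎

*Proof of Corollary B.3.* In (i) and (ii), the bounds of Theorem B.2 tend to zero, and $\delta$ is arbitrary.

For (iii), Lemma B.6 bounds $\|\dot f^\varepsilon_t\|_{H^{2s}}$ on $\Omega$, uniformly in $\varepsilon$ and $t$. The Arzelà–Ascoli theorem gives tightness. For fixed $\varepsilon'$, the trajectories that satisfy bound (b) with $\varepsilon'$ form a closed set. This set has probability at least $1-\delta$ whenever $\varepsilon\le\varepsilon'$, and hence under every limit law. Let $\varepsilon'\to0$ and then $\delta\to0$.

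To identify the equation, let $\mathcal M$ be the set of functions $\mathbb E[Y\mid Z=\cdot\,]$ over all couplings of $\rho$ and $p$. It is convex and weakly compact in $L^2$. Every coupling has relative entropy at most $\log n$. Hence $g^\varepsilon_t$ maximizes $\langle f^\varepsilon_t,\cdot\rangle$ over $\mathcal M$ up to $\varepsilon\log n$.

By Skorokhod's theorem, we may assume that the trajectories converge locally uniformly. Any weak limit $g$ of $g^\varepsilon$ in $L^2_{\rm loc}([0,\infty);L^2)$ is then an exact maximizer for almost every $t$. Finally, Lemma B.4(i) gives $\dot f=K(g-f)$. ∎

### B.5 Assumption verification for networks

We use the main theorem of [14]. Consider a fully connected network with at least two layers, in the neural tangent parameterization, with Gaussian weights and Gaussian biases of positive variance. Suppose that its activation is smooth on each side of zero, has polynomially bounded derivatives there, and has order $1\le\nu<\infty$.

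Then the reproducing kernel Hilbert spaces on $\mathbb S^m$ of the tangent kernel and of the initial covariance are equivalent to $H^{m/2+\nu-1/2}$ and $H^{m/2+\nu+1/2}$, respectively. Both kernels are rotation invariant. These statements are exactly the spectral conditions of Assumption B.1. Rescaling the data multiplies $f_0$ by a constant, which preserves them.

*Proof of Corollary 3.2.* By Theorem B.2, for small constant $\varepsilon$ and large $t$, the solution of (2) satisfies $\mathcal W_2(q_t,p)<\Delta$ with probability at least $1-\delta$. This is an open condition on $f_t\in C(\mathbb S^m;\mathbb R^d)$. It therefore suffices to prove that $f_{\theta_{\lfloor t/\gamma\rfloor}}\to f_t$ in law.

**Initialization.** The central limit theorem for Lipschitz-parameterized classes gives $f_{\theta_0}\to f_0$ in law in the supremum norm [21]. For ReLU and ELU, both $\varphi$ and $\varphi'$ are monotone. The uniform law of large numbers for VC-subgraph classes and their products then gives

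$$
\nabla_\theta f_{\theta_0}(z)\nabla_\theta f_{\theta_0}(z')^\top\to K(z,z')I_d
$$

uniformly in $z,z'$, in probability.

**Stability of the Jacobian.** For each fixed $A$, we claim that

$$
\sup_{|\theta-\theta_0|\le A}\ \sup_z|\nabla_\theta f_\theta(z)-\nabla_\theta f_{\theta_0}(z)|^2\to0\quad\text{in probability}.\tag{15}
$$

For ELU, $\varphi$ and $\varphi'$ are Lipschitz and $\varphi'$ is bounded. The left side is then at most $CA^2(1+\max_j|a_j|^2)/h\to0$, where the $a_j$ take their initial values.

For ReLU, we must also count neurons that change sign. For any $\eta>0$, at most $A^2/\eta^2$ neurons move by more than $\eta$, and they contribute $o(1)$. Any other such neuron has $|W_j\cdot z+c_j|\le2\eta$ initially. By the uniform law of large numbers, these contribute at most $C\eta+o(1)$. Letting $\eta\to0$ proves (15).

**Comparison with the flow.** Restrict to the event where $\|f_{\theta_0}\|_\infty$ is below a large constant. Batch velocities are bounded by $1+\|f_\theta\|_\infty$. By (15) and the discrete Grönwall inequality, both $|\theta_i-\theta_0|$ and $\|f_{\theta_i}\|_\infty$ stay bounded for $i\le t/\gamma$, outside an event of vanishing probability. Consequently,

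$$
f_{\theta_{i+1}}-f_{\theta_i}=\gamma\big(Kv(f_{\theta_i})+\mathrm{err}_i\big),
$$

where $\mathrm{err}_i$ has three parts.

1. Replacing the finite-width kernel by $K$ costs $o(1)$, uniformly in $i$.
2. By stability, replacing the batch velocity by $V^\varepsilon_{q,p}$ costs at most $C(\mathcal W_2(\hat q,q)+\mathcal W_2(\hat q',q)+\mathcal W_2(\hat p,p))$. Its conditional mean tends to zero, uniformly over laws in a fixed ball.
3. The average $N^{-1}\sum_lK(\cdot,z_l)v(z_l)$ differs from $Kv$ by $O(N^{-1/2})$ in conditional mean. This holds in the kernel's Hilbert norm, and hence in the supremum norm.

Thus $\gamma\sum_i\|\mathrm{err}_i\|_\infty\to0$ in probability. By Grönwall's inequality, the iterates track the solution of (2) started from $f_{\theta_0}$. That solution depends continuously on its initial value, which completes the proof. ∎

## C Limitations

The rates are logarithmic, so the guaranteed training time is exponential in a power of the inverse accuracy. The constants depend on $m$ and $d$, and we do not claim that the exponents are sharp. Exact convergence is proved only as the regularization tends to zero. For an empirical target, it means that the generator fits the training set, which is not a statement about generalization.

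The analysis is confined to the kernel regime and to activations of finite order, which excludes GELU and SiLU. When $m\le d$, we treat only finite targets and activations of order at least 2. The passage to finite networks is proved for two layers, growing batches and exact entropic plans. Guidance, feature encoders, truncated Sinkhorn iterations and adaptive optimizers, all used in the experiments of [1], are not covered.
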